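# TWO-STAGE ROBUST OPTIMIZATION WITH INTEGER DECISIONS AND STATE-SPACE REPRESENTABLE UNCERTAINTY: LIMITS OF APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minoux showed that convex two-stage robust problems with separable recourse are polynomially solvable when the scenarios are the paths of a sequential graph. We study how much of this survives for discrete first-stage decisions. Assuming that NP has no quasi-polynomial-time algorithms, we prove that the gap between deterministic and randomized decisions in any fixed finite instance becomes a lower bound on approximation for repeated copies of that instance. We then determine the best possible ratios for Minoux's energy production model with integer loads, limits, cost breakpoints and production levels. The ratio is 2 when period costs are nonnegative. It is $e/(e-1)$ when surplus power has a nonnegative price and producing only for resale is unprofitable. Both ratios are attained by rounding the continuous optimum, and both lower bounds hold for a single on/off unit with time-independent prices. In particular, under the same assumption, 2 is the best ratio for the closest string problem when the strings are given by a graph, although an approximation scheme exists when they are listed.

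**Keywords.** Robust optimization, Min-Max optimization, Hardness of approximation, Closest string.

**Mathematics Subject Classification.** 90C47, 90C27, 68Q17.

## 1. INTRODUCTION

This paper concerns two-stage robust problems of the form

$$\min_{x\in X}\Big\{f(x)+\max_{b\in\mathcal B(G,v)}\sum_{t=1}^T\psi_t\big(g_t(x)-b_t\big)\Big\},\tag{1.1}$$

in which the uncertainty set is *state-space representable* in the sense of Minoux [13]. Here $G$ is a sequential graph: it has a source and layers $V_1,\dots,V_T$, and each arc leads to the next layer. Each node $j$ in a layer carries a value $v(j)$. The set $\mathcal B(G,v)$ consists of the sequences of values read along the paths from the source to $V_T$.

For fixed $x$, a worst scenario is a longest path. It is deduced in [13] that (1.1) is polynomially solvable when $X$ is a polyhedron and the costs satisfy suitable convexity assumptions. The application given there is an aggregated unit commitment problem with continuous production levels. Commitment decisions are discrete, however, and the longest path computation does not use convexity. This raises two questions:

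- (i) How good a discrete plan can be obtained by rounding the continuous optimum?
- (ii) Can an algorithm do better by exploiting the graph?

We answer both questions for the energy model of [13] with integer data. Rounding achieves ratio 2 when period costs are nonnegative. It achieves $e/(e-1)$ when surplus power has a nonnegative price and producing only for resale is unprofitable. No polynomial algorithm achieves a smaller constant in either case unless $\mathrm{NP}\subseteq\mathrm{QP}$. Here QP denotes deterministic *quasi-polynomial* time $2^{(\log n)^{O(1)}}$.

Under the Exponential Time Hypothesis (ETH) [10], which rules out time $2^{o(n)}$ for 3-SAT with $n$ variables, more is true. For any $\zeta>0$, multiplying the allowed running time by $2^{T^{1-\zeta}}$ does not improve the ratios, even for an on/off unit, which has only $2^T$ plans.

These lower bounds follow from one general result, Theorem 3.1. Take any fixed finite Min-Max problem and repeat it $N$ times. It is then hard to tell whether a given graph allows *every* sequence of scenarios, or whether some deterministic plan costs at most slightly more than the best randomized plan does against all sequences.

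Section 2 reviews earlier results. Section 3 proves the general lower bound, and Section 4 treats the energy model. The Appendix describes the graph used in the reduction.

## 2. KNOWN RESULTS FOR DISCRETE DECISIONS

### 2.1. BUDGETS AND NARROW GRAPHS

Cardinality constrained uncertainty is the best known state-space representable case. Bertsimas and Sim [3] showed that a 0-1 linear problem with such uncertainty in its costs reduces to linearly many nominal problems.

Graphs with at most $W$ nodes per layer, for fixed $W$, are also easy when $X=\{0,1\}^T$ and the cost of period $t$ is an integer in $[0,C]$ depending only on $x_t$ and $b_t$. At most $(CT+1)^W$ vectors of longest path labels can occur in a layer, so dynamic programming applies, as it does for a fixed number of scenarios (see [1]).

### 2.2. EXPLICIT LISTS OF SCENARIOS

Goerigk, Kasperski and Zieliński [6] consider the problem in which each item is bought either now or later at an uncertain price. They prove strong NP-hardness for polytopes given by vertices or by inequalities, and study approximation algorithms for related problems.

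With binary vectors and cost $\sum_t|x_t-b_t|$, problem (1.1) becomes the *closest string* problem. For a list of scenarios it is NP-hard [5], but Li, Ma and Wang [12] gave a polynomial-time approximation scheme. Theorem 4.2 shows that this scheme does not extend to graphs unless $\mathrm{NP}\subseteq\mathrm{QP}$.

For sufficiently general nonnegative costs, a lower bound of 2 is already known for lists. Austrin, Guruswami and Håstad [2] proved it NP-hard to distinguish unsatisfiable $(2g+1)$-CNF formulas from those in which some assignment makes at least $g$ literals true in every clause. Taking clauses as scenarios and counting false literals gives a gap of $g+1$ versus $2g+1$. In such instances each scenario charges only a bounded number of decisions, and the optimum is a constant. The gaps obtained below are proportional to the horizon, with bounded costs per period. Lists cannot produce hardness of this kind (Remark 3.8).

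### 2.3. IMPLICIT SETS OF WORDS AND RELATED TECHNIQUES

The covering radius of a linear code is hard to approximate [9], but for such codes even the distance from a given word is hard to compute. Fisman and Meirom [4] prove PSPACE-hardness for an asymptotic edit distance between regular languages, which involves words of unbounded length. In our setting the length is given and every plan can be evaluated in polynomial time.

The closest technique to ours is that of Gupta and Zhang [8] and Gupta, Guruswami and Singhal [7], who decode corrupted streams in small memory. We borrow the idea of recursive decoding with confidence weights, applied in [7] to tensor codes. Their decoders are randomized and assume that the input is close to a codeword. We need a nondeterministic procedure that handles every input and is sound for all of its choices.

The multisets used for this purpose resemble the summaries of Misra and Gries [15], and their sizes are bounded by Johnson-type counting arguments. The principle of turning every gap of a relaxation into a hardness result is familiar from Raghavendra's work on constraint satisfaction under the Unique Games Conjecture [16]. Our proof uses neither that conjecture nor the PCP theorem.

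## 3. A GENERAL LOWER BOUND

### 3.1. PROBLEM FORMULATION

A *base instance* consists of a finite nonempty set $X$ of decisions, a finite nonempty set $B\subset\mathbb Q^p$ of scenarios, and a cost function $c:X\times B\to\mathbb Q$. Its deterministic and randomized values are

$$z=\min_{x\in X}\max_{b\in B}c(x,b),\qquad \bar z=\min_{\mu}\max_{b\in B}\sum_{x\in X}\mu(x)c(x,b),$$

where $\mu$ ranges over the probability distributions on $X$.

Place $N$ copies of the base instance, called *blocks*, one after another. For a nonempty uncertainty set $S\subseteq B^N$, put

$$\mathrm{OPT}(S)=\min_{x\in X^N}\ \max_{b\in S}\ \sum_{i=1}^Nc(x^i,b^i).$$

If the base instance is of the form (1.1) and $S=\mathcal B(G,v)$, then this problem is also of that form. The blocks are linked only through $S$.

**Theorem 3.1.** *Fix a base instance and $\varepsilon,\zeta>0$. Given a 3-CNF formula $\Phi$ with $n$ variables, $n$ sufficiently large, one can construct in quasi-polynomial time an integer $N\in[n,n^{1+\zeta}]$ and a sequential graph $(G,v)$ with $pN$ layers such that $S=\mathcal B(G,v)$ is a nonempty subset of $B^N$ and:*

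- (i) *if $\Phi$ is unsatisfiable, then $S=B^N$, and hence $\mathrm{OPT}(S)=Nz$;*
- (ii) *if $\Phi$ is satisfiable, then $\mathrm{OPT}(S)\le N(\bar z+\varepsilon)$.*

To see the difficulty, note that the assignments falsifying $\Phi$ are the paths of a small graph. A satisfying assignment lies outside this set, but it is at Hamming distance at most 3 from it. We need an advantage that is spread over the whole horizon.

We therefore encode assignments as plans in such a way that any sequence of scenarios is expensive for only a few of them. A sequence is admitted to $S$ when it can be certified that none of these few assignments satisfies $\Phi$. The certificate will be checked in one pass with polylogarithmic memory, and the memory states will be the nodes of $G$.

After an affine change of costs we may assume $0\le c\le1$. We take $\varepsilon<1$ rational, put $\eta=\varepsilon/3$, and fix an integer $A>3/\zeta$. Let $k=\lceil\log_2n\rceil^A$, let $L$ be the least integer with $k^L\ge n$, and set

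$$\lambda=\lceil |B|/\eta^2\rceil,\qquad w=\lceil 2L/\eta\rceil,\qquad M=\lambda w.$$

Choose a prime $q$ with

$$kM^3\le q\le 2kM^3,\tag{3.1}$$

and let $\mathbb F$ be the field with $q$ elements. Finally set

$$D=3M+LqM,\qquad N=q^{L+2}.$$

All these parameters except $N$ are bounded by powers of $\log n$. Since $M=O(\log n)$, we have $k\le q\le k^{1+3/A+o(1)}$. Also $k^{L+2}\le nk^3$. Hence $n\le N\le n^{1+\zeta}$ for large $n$.

### 3.2. ENCODING ASSIGNMENTS AS PLANS

Consider the complete $q$-ary tree of height $L$, in which the children of each internal node are indexed by $\mathbb F$. Leaves have height 0. To each leaf, in lexicographic order, we allot $q^2$ consecutive blocks, indexed by $(r,s)\in\mathbb F^2$.

We first describe the plan within one leaf. Let $\mu$ be a rational distribution attaining $\bar z$. Choose a map $\pi:\mathbb F\to X$ under which each $x$ has at least $\lfloor q\mu(x)\rfloor$ preimages. For large $n$ and every $\xi\in B$,

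$$\bar c(\xi):=\frac1q\sum_{s\in\mathbb F}c(\pi(s),\xi)\le\bar z+\frac{|X|}{q}\le\bar z+\eta.\tag{3.2}$$

The *local plan* of a symbol $y\in\mathbb F$ takes the decision $\pi(yr+s)$ in block $(r,s)$. Given scenarios $b_{rs}\in B$ for the blocks of the leaf, the *list* of the leaf is the set of symbols whose local plan is expensive:

$$\Lambda=\Big\{y\in\mathbb F:\ \frac1{q^2}\sum_{r,s}c\big(\pi(yr+s),b_{rs}\big)>\bar z+2\eta\Big\}.$$

**Proposition 3.2.** *We always have $|\Lambda|\le\lambda$. If all the $b_{rs}$ are equal, then $\Lambda$ is empty.*

*Proof.* Let $\mathbb E$ denote the average over $(r,s)\in\mathbb F^2$, and put

$$e_{y,\xi}(r,s)=c(\pi(yr+s),\xi)-\bar c(\xi).$$

Then $|e_{y,\xi}|\le1$ and $\mathbb E\,e_{y,\xi}=0$. Together with (3.2), this proves the second assertion.

For $y\ne y'$, the map $(r,s)\mapsto(yr+s,y'r+s)$ is a bijection of $\mathbb F^2$. Hence $\mathbb E[e_{y,\xi}e_{y',\xi}]=0$. For $y\in\Lambda$, (3.2) gives $\mathbb E\,e_{y,b_{rs}}(r,s)>\eta$. By the Cauchy–Schwarz inequality,

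$$\eta^2|\Lambda|^2\le\mathbb E\Big[\Big(\sum_{y\in\Lambda}e_{y,b_{rs}}(r,s)\Big)^2\Big]\le\sum_{\xi\in B}\mathbb E\Big[\Big(\sum_{y\in\Lambda}e_{y,\xi}\Big)^2\Big]\le|B|\,|\Lambda|.\qquad\square$$

We now assign symbols to the leaves by a tensor power of a Reed–Solomon code. Let $K=\{0,\dots,k-1\}$. For a finite set $J$, a vector $u\in\mathbb F^{J\times K}$ has $k$ *slices* $u_0,\dots,u_{k-1}\in\mathbb F^J$. For $j\in\mathbb F$, define

$$u[j]=u_0+ju_1+\dots+j^{k-1}u_{k-1}\in\mathbb F^J.$$

Since Vandermonde matrices are invertible, the following two facts hold.

- **(V1)** If $u\neq u'$, then $u[j]=u'[j]$ for fewer than $k$ values of $j$.
- **(V2)** If $u[j]$ lies in a given subspace for at least $k$ values of $j$, then all slices of $u$ lie in that subspace.

Let $I_0$ be a singleton and let $I_h=I_{h-1}\times K$ for $h\ge1$. Identify the variables of $\Phi$ with $n$ elements of $I_L$. A vector $u\in\mathbb F^{I_L}$ is read as the assignment in which variable $i$ is true exactly when $u(i)=1$.

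Such a vector determines a vector $u^\nu\in\mathbb F^{I_h}$ at each tree node $\nu$ of height $h$. The root receives $u$, and child $j$ of $\nu$ receives $u^\nu[j]$. Each leaf thus receives one symbol. We denote by $x(u)\in X^N$ the plan that uses, in each leaf, the local plan of its symbol.

### 3.3. SUMMARIES

A *summary on* a finite set $J$ is a function $\sigma:\mathbb F^J\to\mathbb Z_{\ge0}$ with $\sum_u\sigma(u)\le M$. Equivalently, it is a multiset of at most $M$ vectors. Its *restriction* to $J'\subseteq J$ is the summary

$$\sigma|_{J'}(u')=\sum_{u:\ u|_{J'}=u'}\sigma(u).$$

Restriction is transitive, and $\sigma|_{J'}(u|_{J'})\ge\sigma(u)$. Empty index sets are allowed, $\mathbb F^\emptyset$ being a single point.

Given summaries $\sigma_j$ $(j\in\mathbb F)$ on the same set $J$, define a function on $\mathbb F^{J\times K}$ by

$$\operatorname{merge}(\sigma_j)(u)=\max\Big\{0,\ \Big\lfloor\frac1q\sum_{j\in\mathbb F}\sigma_j(u[j])\Big\rfloor-1\Big\}.\tag{3.3}$$

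The subtraction of 1 keeps the summaries from growing as we go up the tree.

**Proposition 3.3.** *The function $\sigma=\operatorname{merge}(\sigma_j)$ is a summary on $J\times K$. If $\sigma(u)>0$, then $\sigma_j(u[j])>0$ for at least $k$ values of $j$.*

*Proof.* Let $\Gamma$ be a subset of the support of $\sigma$ with $|\Gamma|\le M+1$. Call $j$ *bad* if $u[j]=u'[j]$ for two distinct $u,u'\in\Gamma$. By (V1), at most $\binom{M+1}2k\le M^2k$ values of $j$ are bad.

The sum $\sum_{u\in\Gamma}\sigma_j(u[j])$ is at most $|\Gamma|M$ when $j$ is bad, and at most $M$ otherwise. By (3.3) and (3.1),

$$\sum_{u\in\Gamma}(\sigma(u)+1)\le\frac1q\sum_j\sum_{u\in\Gamma}\sigma_j(u[j])\le M+|\Gamma|\,\frac{kM^3}q\le M+|\Gamma|.$$

Thus $\sum_{u\in\Gamma}\sigma(u)\le M$. This excludes $|\Gamma|=M+1$, so the support has at most $M$ elements. Taking $\Gamma$ to be the whole support proves the first assertion.

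If $\sigma(u)>0$, then $\sum_j\sigma_j(u[j])\ge2q$. Each term is at most $M$, so at least $2q/M\ge k$ terms are positive. $\square$

A summary contains few vectors, but they may be long. The next result shows that a few of their coordinates suffice for merging.

**Proposition 3.4.** *Let $\sigma_j$ $(j\in\mathbb F)$ be summaries on $I$. There is a set $J^0\subseteq I$ with $|J^0|\le qM$ such that, whenever $J^0\subseteq J\subseteq I$,*

$$\operatorname{merge}(\sigma_j|_J)=\operatorname{merge}(\sigma_j)\big|_{J\times K}.\tag{3.4}$$

*Proof.* Let $E\subseteq\mathbb F^I$ be the span of the supports of all the $\sigma_j$. Its dimension is at most $qM$. Hence there is a set $J^0$ of at most $qM$ coordinates such that restriction to $J^0$ is injective on $E$. The same holds for every $J\supseteq J^0$.

Let $U$ be the set of vectors in $\mathbb F^{I\times K}$ whose slices all lie in $E$. Let $U'$ be the set of vectors in $\mathbb F^{J\times K}$ whose slices all lie in $E|_J$. Restriction to $J\times K$ is a bijection from $U$ to $U'$.

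By Proposition 3.3 and (V2), $\operatorname{merge}(\sigma_j)$ is supported in $U$, and $\operatorname{merge}(\sigma_j|_J)$ is supported in $U'$. So both sides of (3.4) vanish outside $U'$.

Now let $u\in U$ and $u'=u|_{J\times K}$. For each $j$ we have $u[j]\in E$ and $u'[j]=u[j]|_J$. Injectivity on $E$ gives $\sigma_j|_J(u'[j])=\sigma_j(u[j])$. The left side of (3.4) at $u'$ therefore equals $\operatorname{merge}(\sigma_j)(u)$. So does the right side, by injectivity on $U$. $\square$

### 3.4. THE UNCERTAINTY SET AND THE PROOF OF THEOREM 3.1

A *certificate* assigns to each tree node $\nu$ of height $h$ a set $J_\nu\subseteq I_h$, subject to the following conditions:

- **(C1)** $|J_\nu|\le D$;
- **(C2)** all children of an internal node $\nu$ receive the same set $J'$, and $J_\nu\subseteq J'\times K$.

A sequence $b\in B^N$ determines a list $\Lambda_\nu$ at each leaf $\nu$. Given $b$ and a certificate, we define a summary $\sigma_\nu$ on $J_\nu$ at every node, from the leaves upwards.

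- At a leaf, give multiplicity $w$ to each symbol of $\Lambda_\nu$ and 0 to the others, and restrict to $J_\nu$. This is a summary by Proposition 3.2.
- At an internal node, merge the summaries of the children and restrict to $J_\nu$. This is well defined by (C2), and is a summary by Proposition 3.3.

Call a vector in $\mathbb F^{J_{\rm root}}$ *refuted* if some clause of $\Phi$ has all its variables in $J_{\rm root}$ and is false under this partial assignment. The certificate *accepts* $b$ if every vector in the support of $\sigma_{\rm root}$ is refuted. We define

$$S=\{b\in B^N:\ \text{some certificate accepts } b\}.$$

For a constant sequence $(\xi,\dots,\xi)$ all lists are empty, so all summaries vanish. Such a sequence is accepted by the certificate whose sets are all empty. Hence $S\neq\emptyset$.

**Proposition 3.5.** *If $\Phi$ is unsatisfiable, then $S=B^N$.*

*Proof.* Fix $b\in B^N$. Let $\tau_\nu$ be the summaries obtained by the above recursion when the full set $I_h$ is used at every node of height $h$, disregarding (C1).

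The support of $\tau_{\rm root}$ has at most $M$ vectors, and each of them falsifies a clause. Choose one such clause for each vector, and let $J_{\rm root}$ be the set of variables in these clauses. Then $|J_{\rm root}|\le3M$.

We choose the other sets from the root downwards. Suppose $J_\nu$ has been chosen for an internal node $\nu$. Let $J^0$ be given by Proposition 3.4 for the summaries $\tau$ of its children. Give each child the set

$$J'=J^0\cup\{i:\ (i,s)\in J_\nu\text{ for some }s\in K\}.$$

Condition (C2) holds. Since $|J'|\le|J_\nu|+qM$, so does (C1).

We claim that $\sigma_\nu=\tau_\nu|_{J_\nu}$ at every node. At the leaves this is the definition. If it holds at the children of $\nu$, then by (3.4) the merge of their summaries is $\tau_\nu|_{J'\times K}$. Restricting to $J_\nu$ gives the claim at $\nu$.

Every vector in the support of $\sigma_{\rm root}$ is thus the restriction of a vector in the support of $\tau_{\rm root}$. It is refuted by the choice of $J_{\rm root}$. Hence $b\in S$. $\square$

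**Proposition 3.6.** *If $u\in\mathbb F^{I_L}$ represents a satisfying assignment, then the plan $x(u)$ costs at most $N(\bar z+\varepsilon)$ against every $b\in S$.*

*Proof.* Fix $b\in S$ and any certificate that accepts it. Let $a_\nu$ be the fraction of the leaves $\ell$ in the subtree of $\nu$ for which $u^\ell\in\Lambda_\ell$. We show by induction on the height $h$ of $\nu$ that

$$\sigma_\nu\big(u^\nu|_{J_\nu}\big)\ge wa_\nu-2h.\tag{3.5}$$

At a leaf this follows from the definition. At an internal node, let $J'$ be the common set of the children and put $u'=u^\nu|_{J'\times K}$. Then $u'[j]$ is the restriction to $J'$ of the vector received by child $j$. By induction, the average in (3.3) at $u'$ is at least $wa_\nu-2(h-1)$. Rounding down and subtracting 1 loses at most 2, and restriction to $J_\nu$ cannot decrease the multiplicity. This proves (3.5).

The vector $u|_{J_{\rm root}}$ is not refuted, so its multiplicity in $\sigma_{\rm root}$ is zero. By (3.5), $a_{\rm root}\le2L/w\le\eta$.

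The average cost per block is at most 1 in the leaves with $u^\ell\in\Lambda_\ell$, and at most $\bar z+2\eta$ in the others. The total cost is therefore at most $N(\bar z+3\eta)$. $\square$

The Appendix constructs a sequential graph representing $S$ in quasi-polynomial time. With Propositions 3.5 and 3.6, this completes the proof of Theorem 3.1.

### 3.5. CONSEQUENCES FOR APPROXIMATION

**Corollary 3.7.** *Fix a base instance with $c\ge0$ and $\bar z>0$, and let $1\le\rho<z/\bar z$. Consider a deterministic algorithm which, given a graph representing a nonempty set $S\subseteq B^N$, returns a plan of worst-case cost at most $\rho\,\mathrm{OPT}(S)$.*

- (i) *If it runs in quasi-polynomial time, then $\mathrm{NP}\subseteq\mathrm{QP}$.*
- (ii) *If it runs in time $2^{O(N^{1-\zeta})}|G|^{O(1)}$ for some $\zeta\in(0,1)$, then ETH fails.*

*Proof.* Choose $\varepsilon>0$ with $\rho(\bar z+\varepsilon)<z$, and run the algorithm on the graph of Theorem 3.1. The returned plan has worst-case cost below $Nz$ if and only if $\Phi$ is satisfiable. Since $p$ is fixed, this cost can be computed in time polynomial in $|G|$ by a longest path recursion over the blocks. In case (i) the total time is quasi-polynomial in $n$. In case (ii) it is $2^{O(n^{1-\zeta^2})}$. $\square$

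**Remark 3.8.** The graph representation is essential. Suppose that $S\subseteq B^N$ is given as a list of $m$ sequences. A linear program finds one distribution on $X$ for each block so that the largest expected cost is at most $\mathrm{OPT}(S)$. By Hoeffding's inequality, independent sampling loses $O(\sqrt{N\log 2m})$ with probability at least $1/2$. If this bound exceeds $\varepsilon N$, then $N=O(\varepsilon^{-2}\log 2m)$ and all plans can be enumerated. Thus, by the argument of [12], additive error $\varepsilon N$ is achievable for lists in randomized polynomial time, for every fixed $\varepsilon>0$.

## 4. APPLICATION TO ENERGY PRODUCTION WITH INTEGER LEVELS

### 4.1. PROBLEM DESCRIPTION

In the model of [13, Sect. 4], a production plan $x$ satisfies the capacity and ramping constraints

$$0\le x_t\le P_t^{\max}\quad(1\le t\le T),\qquad-\delta_t^-\le x_t-x_{t-1}\le\delta_t^+\quad(2\le t\le T).\tag{4.1}$$

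The load sequence $d$ belongs to $\mathcal B(G,v)$. A shortage is bought at unit price $\alpha_t$, and a surplus is sold at unit price $\beta_t\le\alpha_t$. With a convex piecewise affine production cost $\gamma_t$, period $t$ costs

$$c_t(x_t,d_t)=\gamma_t(x_t)+\alpha_t[d_t-x_t]^+-\beta_t[x_t-d_t]^+ .$$

The objective is to minimize $\max_d\sum_tc_t(x_t,d_t)$. A negative $\beta_t$ represents a penalty for overproduction.

We consider the *integer version*, in which $x\in\mathbb Z^T$. All data are rational. The loads, capacities, ramp limits and breakpoints of the $\gamma_t$ are assumed to be nonnegative integers. Each function $c_t(\cdot,d_t)$ is then affine between consecutive integers.

Approximation ratios require some sign condition, and we consider two.

- **(H1)** $c_t(x,d)\ge0$ for all $t$, all $x\in[0,P_t^{\max}]$ and all loads $d$ in layer $t$.
- **(H2)** $\beta_t\ge0$ and $\gamma_t(x)\ge\beta_tx$ for all $t$ and all $x\in[0,P_t^{\max}]$.

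Under (H2) we can write $c_t(x,d)=F_t(x)+R_t(x,d)$, where

$$F_t(x)=\gamma_t(x)-\beta_tx,\qquad R_t(x,d)=\beta_td+(\alpha_t-\beta_t)[d-x]^+.\tag{4.2}$$

Both terms are nonnegative, and $R_t$ is nonincreasing in $x$. In particular, (H2) implies (H1).

### 4.2. ROUNDING THE CONTINUOUS SOLUTION

An optimal solution $\bar x$ of the continuous version, of value $Z$, can be computed in polynomial time [13, Sects. 3.3 and 4.1]. Clearly $Z$ is a lower bound on the integer optimum. We apply threshold rounding to $\bar x$. The constant $e/(e-1)$ arises from the same balance as in the rent-or-buy problem [11].

**Proposition 4.1.** *One can compute in polynomial time a feasible integer plan whose worst-case cost is at most $2Z$ under (H1), and at most $\frac e{e-1}Z$ under (H2).*

*Proof.* For $\theta\in(0,1)$, put $x_t^\theta=\lfloor\bar x_t+1-\theta\rfloor$. The map $y\mapsto\lfloor y+1-\theta\rfloor$ is nondecreasing, fixes the integers and commutes with integer translations. It therefore preserves (4.1). There are at most $T+1$ distinct plans $x^\theta$. We evaluate each by a longest path computation and return the best.

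Write $\bar x_t=\ell_t+\varphi_t$ with $\ell_t$ an integer and $0\le\varphi_t<1$. Coordinate $t$ is rounded up exactly when $\theta\le\varphi_t$. Coordinates with $\varphi_t=0$ do not move and satisfy the bounds below trivially. For the others, every function $H$ that is affine on $[\ell_t,\ell_t+1]$ satisfies

$$H(\bar x_t)=(1-\varphi_t)H(\ell_t)+\varphi_tH(\ell_t+1).\tag{4.3}$$

Under (H1), take $\theta=1/2$. The chosen integer has coefficient at least $1/2$ in (4.3). Hence $c_t(x_t^{1/2},d_t)\le2c_t(\bar x_t,d_t)$ for every $d_t$, which gives the first bound.

Under (H2), let $\kappa=1-1/e$ and draw $\theta$ uniformly from $(0,\kappa)$. Coordinate $t$ is rounded up with probability at most $\varphi_t/\kappa$, and down with probability at most $1-\varphi_t$. By (4.3),

$$\mathbb E\,F_t(x_t^\theta)\le F_t(\bar x_t)/\kappa.$$

Moreover, for every $\theta$ and every $d_t$,

$$R_t(x_t^\theta,d_t)\le R_t(\bar x_t,d_t)/(1-\theta).$$

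For a coordinate rounded up, this follows from monotonicity. For one rounded down, it follows from (4.3) and $\varphi_t<\theta$. Since this inequality holds for each $\theta$, we may sum over $t$ and maximize over $d$ before taking expectations. Finally,

$$\mathbb E\,\frac1{1-\theta}=\frac1\kappa\ln\frac1{1-\kappa}=\frac1\kappa .$$

The expected worst-case cost of $x^\theta$ is thus at most $Z/\kappa$, and so is the cost of the best of these plans. $\square$

### 4.3. MATCHING LOWER BOUNDS

An *on/off instance* has $P_t^{\max}=\delta_t^+=\delta_t^-=1$ and loads in $\{0,1\}$. Its ramping constraints are vacuous.

**Theorem 4.2.** *Let $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no deterministic quasi-polynomial-time algorithm approximates the integer version within:*

- (i) *$2-\varepsilon$ on the on/off instances with $\gamma_t=0$, $\alpha_t=1$ and $\beta_t=-1$, which satisfy (H1);*
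- (ii) *$\frac e{e-1}-\varepsilon$ on the on/off instances with $\gamma_t(x)=x$, $\alpha_t=\alpha$ and $\beta_t=0$, which satisfy (H2). Here $\alpha$ is an integer depending only on $\varepsilon$.*

*Under ETH, the same ratios are unattainable in time $2^{T^{1-\zeta}}|G|^{O(1)}$, for every $\zeta\in(0,1)$.*

*Proof.* Repeating an on/off instance with time-independent prices gives an instance of the same kind. By Corollary 3.7, it suffices to exhibit base instances with large enough ratio $z/\bar z$.

For (i), take one period and $X=B=\{0,1\}$. Then $c(x,d)=|x-d|$, so $z=1$ and $\bar z=1/2$.

For (ii), let $s$ be a large integer, and put $r=\lceil es\rceil$ and $\alpha=r^2$. The base instance has $r$ groups of $\alpha$ periods each. Let $m_i=\max\{i,s\}$ for $1\le i\le r$. A scenario selects one group $i$ and has load 1 in exactly $m_i$ of its periods. All other loads are zero. The cost is

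$$c(x,d)=\sum_tx_t+\alpha\sum_td_t(1-x_t).$$

It is at least $\sum_td_t\ge s$, so $\bar z>0$.

Given a binary plan, call a group *exposed* if the unit is off in at least $r$ of its periods. Production in a group that is not exposed costs at least $\alpha-r$. If no group is exposed, the plan thus costs at least $r(\alpha-r)$. Otherwise, let $i$ be the largest index of an exposed group. Some scenario causes $m_i\ge i$ shortages in that group, and its cost is at least

$$\alpha i+(r-i)(\alpha-r)\ge r(\alpha-r).$$

Hence $z\ge r(\alpha-r)=\alpha(r-1)$.

Now switch the unit off with probability $s/m_i$ in each period of group $i$. Against every scenario, the expected cost is

$$\alpha\sum_{i=s+1}^r\Big(1-\frac si\Big)+\alpha s=\alpha\Big(r-s\sum_{i=s+1}^r\frac1i\Big).$$

It follows that

$$\frac z{\bar z}\ge\frac{r-1}{r-s\sum_{i=s+1}^r1/i},$$

and the right side tends to $e/(e-1)$ as $s\to\infty$. $\square$

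We note two consequences.

a) Part (i) is the closest string problem for a set $S\subseteq\{0,1\}^T$ given by a graph. By complementing $x$, one sees that the covering radius $\max_x\min_{d\in S}\|x-d\|_1$ equals $T-\mathrm{OPT}(S)$. So, unless $\mathrm{NP}\subseteq\mathrm{QP}$, no quasi-polynomial algorithm distinguishes covering radius 0 from covering radius at least $(\frac12-\varepsilon)T$, for fixed $0<\varepsilon<\frac12$ and a possibly nonlinear code given by a trellis.

b) The experiments in [13] compare continuous two-stage plans with integer multistage strategies, and suggest the former as an inexpensive substitute for the latter. For an on/off unit, if the current node of $G$ is observed, the multistage problem is solved in polynomial time by backward recursion on pairs (node, production level); see [14] for this approach. When both versions use on/off decisions, it is therefore the two-stage version that is hard.

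## CONCLUSIONS

State-space representability makes discrete plans easy to evaluate. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, however, it does not allow a polynomial algorithm to guarantee a ratio below the gap between deterministic and randomized decisions, even on repeated copies of one fixed instance. For the integer version of the energy model of [13], the best ratios are then exactly 2 under (H1) and $e/(e-1)$ under (H2). Both are obtained by rounding the solution of the continuous problem.

Our graphs have quasi-polynomial size, so we have not proved these lower bounds under the weaker assumption $\mathrm P\ne\mathrm{NP}$. It would also be useful to identify families of graphs, beyond budgets and bounded width, on which integer plans can be optimized efficiently.

## APPENDIX: CONSTRUCTION OF THE GRAPH REPRESENTING $S$

We describe a nondeterministic procedure that reads the $pN$ values of a sequence from left to right. These values belong to the fixed finite set of coordinates of elements of $B$. The current leaf is determined by the position in the sequence. The procedure stores:

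1. the values read so far in the current leaf;
2. the sets $J_\nu$ of the $L+1$ nodes on the path from the root to that leaf;
3. for each internal node on this path, the summaries of those children that have been completed.

The set at the root is guessed at the start, subject to (C1). On entering the first child of a node, the procedure guesses the set of that child, subject to (C1) and (C2). Later siblings inherit the same set. The possible sequences of guesses are thus exactly the certificates.

At the end of a leaf, the procedure checks that each of its blocks belongs to $B$, and computes its list and summary. When the last child of a node is completed, it computes the summary of that node and discards those of the children. At the root, it accepts if every vector in the support is refuted. The accepted sequences are exactly the elements of $S$.

A set $J_\nu$ takes $O(DL\log k)$ bits. A summary, stored as at most $M$ vectors of length at most $D$, takes $O(MD\log q)$ bits. The whole memory therefore takes

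$$O\big(q^2+L^2D\log k+LqMD\log q\big)=(\log n)^{O(1)}$$

bits. A merge can be computed by enumerating at most $q^{Dk}$ vectors, and the final test examines each clause of $\Phi$. Hence all memory states and all transitions can be listed in quasi-polynomial time.

Let $V_t$ consist of the pairs formed by a memory state that can be reached after reading $t$ values and the last value read. Label each pair by that value. Join the source to $V_1$, and join consecutive layers according to the transitions. In the last layer keep only the accepting states, and then delete every node that lies on no path from the source to that layer. The resulting sequential graph satisfies $\mathcal B(G,v)=S$. $\square$
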